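# Optimal Sample Complexity of Single- and Multi-task Pure Exploration in Bilinear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed-confidence identification of the best pair of arms in $M$ rank-$r$ bilinear bandits that share left and right feature extractors of dimensions $k_1$ and $k_2$. For arbitrary finite arm sets and sufficiently many diverse tasks, the minimax cost per task is, up to logarithmic factors,
$$\frac{(k_1+k_2)r}{\Delta^2}+\min\Big\{\frac{\sqrt{k_1k_2r}}{\sigma\Delta},\ \frac{k_1k_2}{\Delta^2}\Big\}.$$
Here $\Delta$ is the gap and $\sigma$ is the $r$-th singular value of the rewards under an exploration design. With the ambient dimensions in place of $k_1,k_2$, the same expression is the minimax cost of one task. Our algorithm does not know $\sigma$ and needs no assumption on score functions, coherence or condition numbers. These results correct and extend the bounds of Mukherjee, Xie, Hanna and Nowak (2023), and determine when their leading term is attainable.

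## 1 Introduction

In a bilinear bandit (Jun et al., 2019), the learner picks a left arm $x\in\mathcal X\subset\mathbb R^{d_1}$ and a right arm $z\in\mathcal Z\subset\mathbb R^{d_2}$. It observes $x^\top\Theta z$ plus noise, where $\Theta$ is an unknown matrix of rank $r$. Pure exploration asks for the best pair from as few observations as possible. Treating the problem as a linear bandit costs $\widetilde O(d_1d_2/\Delta^2)$ samples (Fiez et al., 2019).

In the multi-task problem there are $M$ parameters
$$\Theta_m=B_1S_mB_2^\top,\qquad B_1\in\mathbb R^{d_1\times k_1},\quad B_2\in\mathbb R^{d_2\times k_2},$$
with unknown feature extractors $B_1,B_2$ common to all tasks. The linear method of Du et al. (2023) has leading term $Mk_1k_2/\Delta^2$ here. Mukherjee et al. (2023) introduced the bilinear problem and the algorithm GOBLIN. For one task and for $M$ tasks they state the bounds
$$\widetilde O\Big(\frac{(d_1+d_2)r}{\Delta^2}+\frac{\sqrt{d_1d_2r}}{S_r}\Big),\qquad
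\widetilde O\Big(\frac{M(k_1+k_2)r}{\Delta^2}+\frac{M\sqrt{k_1k_2r}}{S_r}+\frac{\sqrt{d_1d_2r}}{S_r}\Big),\tag{1}$$
where $S_r$ is the $r$-th singular value of the parameter.

Their analysis uses an assumption of Kang et al. (2022) on the score function of a sampling density. Finite arm sets have no density, and the constant in that assumption can hide dimension factors (Jang et al., 2024; Lee et al., 2025). Norm bounds alone do not give (1). For example, take $\mathcal X=\{\Delta e_i\}_{i\le d_1}$, $\mathcal Z=\{e_j\}_{j\le d_2}$ and $\Theta=e_ie_j^\top$ with $(i,j)$ unknown. Then $r=S_r=\|\Theta\|_F=1$. Yet this is an unstructured bandit with $d_1d_2$ arms, and it needs $\Omega(d_1d_2/\Delta^2)$ samples.

For standard basis arms, the problem is closely related to entrywise matrix estimation. Stojanovic et al. (2023) identify the best entry at a cost that depends on the coherence and the condition number $\kappa$. Stojanovic et al. (2024) remove coherence by sampling anchor rows and columns. For accuracy $\epsilon$ their cost is $\widetilde O(\kappa^4\alpha^2(d_1+d_2+\alpha^2)/\epsilon^2)$, where $\alpha$ is the spikiness and rank factors are suppressed. Two questions remain:

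> **1) When is the rate $(d_1+d_2)r/\Delta^2$ attainable on general arm sets, and what replaces it otherwise?**
>
> **2) Can each of $M$ tasks be solved at the rate that would be optimal if $B_1$ and $B_2$ were known?**

Both answers are expressed through
$$H(p_1,p_2;\sigma,\Delta)=\frac{(p_1+p_2)r}{\Delta^2}+\min\Big\{\frac{\sqrt{p_1p_2r}}{\sigma\Delta},\ \frac{p_1p_2}{\Delta^2}\Big\}.$$
Our contributions are as follows.

**1)** We give an algorithm, SKEL, that solves one task with $\widetilde O(H(d_1,d_2;\sigma,\Delta))$ samples. There is no further burn-in term (Theorem 1).

**2)** Its multi-task version spends $\widetilde O(H(k_1,k_2;\sigma_m,\Delta_m))$ samples on task $m$. The additional cost of the representation depends on $M$ only through logarithms (Theorem 2).

**3)** We prove matching lower bounds. They cover every term of $H$, including the factor $\sqrt r$ (Theorem 3).

**Preliminaries:** The arm sets are finite, and $R_m(x,z)=x^\top\Theta_mz\in[-1,1]$. Noise is independent, centered and 1-sub-Gaussian. As in Du et al. (2023), each pull selects one task and one pair, and we count all pulls. Let $\Delta_m>0$ be the gap between the two best pairs of task $m$, and let $\Delta=\min_m\Delta_m$.

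Fix any distributions $\mu$ on $\mathcal X$ and $\nu$ on $\mathcal Z$, for example E-optimal designs. Define
$$A_\mu=\mathbb E_\mu xx^\top,\quad A_\nu=\mathbb E_\nu zz^\top,\quad \bar\Theta_m=A_\mu^{1/2}\Theta_mA_\nu^{1/2},\quad \sigma_m=\sigma_r(\bar\Theta_m).$$
Thus $\sigma_m\ge S_r\sqrt{\lambda_{\min}(A_\mu)\lambda_{\min}(A_\nu)}$, and $\sigma_m=S_r$ for isotropic designs. We allow $\sigma_m=0$, and drop the index $m$ when $M=1$.

The letters $c,C$ denote positive absolute constants. Phase $\ell$ has accuracy $\epsilon=2^{-\ell}$ and uses
$$\Xi=\frac{2Md_1d_2|\mathcal X||\mathcal Z|}{\epsilon g\delta},\qquad L=\lceil C_0\log\Xi\rceil .$$
Here $C_0$ is a sufficiently large absolute constant. The number $g\in(0,1]$ is chosen in Section 3, and equals 1 for a single task. The notation $\widetilde O$ hides fixed powers of $L$. In the theorems these are powers of $\log\Xi$ evaluated at $\epsilon\asymp\Delta$ and $g\asymp\gamma$, with $\gamma$ as in Assumption 2.

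To *measure* an entry *at level* $\eta$ means to average $\lceil\eta^{-2}\rceil$ fresh pulls of it. We write $A^+$ for the pseudoinverse and $\|y\|_\Gamma^2=y^\top\Gamma y$.

## 2 Single-Task Pure Exploration

SKEL reconstructs all rewards from a few anchor rows and columns. This is the skeleton decomposition of Goreinov et al. (1997), used with noisy entries by Shah et al. (2020) and Stojanovic et al. (2024).

We describe the subroutines for a general matrix $R(u,v)$ with entries in $[-1,1]$, rank at most $q$, and row and column distributions $\mu,\nu$. Let $\sigma_q(R;\mu,\nu)$ be the $q$-th singular value of $(\sqrt{\mu(u)}R(u,v)\sqrt{\nu(v)})_{u,v}$. For a bilinear bandit with $q=r$, it equals $\sigma$. For $t\in[1/\Xi,1]$ put
$$N=2qL^2,\qquad s=qt,\qquad w=\frac{s}{\sqrt{NL}}=t\sqrt{\frac q{2L^3}} .$$

A *$t$-skeleton* consists of a list $I$ of rows and a list $J$ of columns, each of length at most $N$, such that $W=R(I,J)$ has $\sigma_q(W)\ge s$. Repetitions are allowed. Set
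$$c_u=R(u,J)^\top,\quad h_v=R(I,v),\quad a_u=(W^\top)^+c_u,\quad b_v=W^+h_v .$$
Since $W$ and $R$ have the same rank,
$$c_u=W^\top a_u,\qquad h_v=Wb_v,\qquad R(u,v)=c_u^\top W^+h_v.\tag{2}$$
Moreover, $a_u$ is the shortest vector with $R(u,\cdot)=a_u^\top R(I,\cdot)$, and similarly for $b_v$. Appending rows or columns therefore never decreases $\sigma_q(W)$, and never increases $\|a_u\|$ or $\|b_v\|$.

### 2.1 Finding a Skeleton (Stage 1 of Phase $\ell$)

Informative rows may be rare, but a rare informative row must carry a strong signal. We therefore draw a long sequence of rows and columns and spend less on the later ones. This combines leverage-score sampling (Drineas et al., 2008) with Levin's work-investment strategy (see Goldreich, 2017).

**Search$(t)$.**

1. Let $B=2\lceil L(q+t^{-2})\rceil$. Draw $u_i\sim\mu$ and $v_i\sim\nu$ independently for $qL<i\le B$. Define $Y_{ij}=R(u_i,v_j)/\sqrt{ij}$ and $\Lambda=\sum_{qL<i\le B}1/i$.
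2. Make $CqL^2$ groups of $\lceil CL^2/t^2\rceil$ pulls. For each pull, choose $(i,j)$ with probability $1/(ij\Lambda^2)$ and observe a reward $y$ at $(u_i,v_j)$.
3. For each index set of size at most $6qL$, fix a $1/4$-net of the unit vectors supported on it. For any two net points $\omega,\omega'$, estimate $\omega^\top Y\omega'$ by the median of the group averages of $\Lambda^2\sqrt{ij}\,\omega_i\omega'_j\,y$.
4. Look for two such index sets and a matrix $\widehat Y$ on their product, with $\sigma_q(\widehat Y)\ge t/5$, that matches all the estimates for their nets within $t/200$. Return the corresponding rows and columns. If there are none, fail.

### 2.2 Enlarging the Skeleton (Stage 2 of Phase $\ell$)

The second subroutine adds rows until the coefficients $a_u$ are short. It receives a *hint* $\hat c_u\approx c_u$ for every row in a set $\mathcal U$.

**Refine.** Measure $W$ at level $w/2$, obtaining $\widehat W$. Then repeat the following $qL$ times:

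1. Put $\widehat\Gamma=s^2\mathrm{Id}+\widehat W^\top\widehat W$.
2. Append to $I$ a row $u\in\mathcal U$ maximizing $\|\hat c_u\|_{\widehat\Gamma^{-1}}$.
3. Measure the new row of $W$ at level $w/2$ and append it to $\widehat W$.

Columns are refined by transposition.

### 2.3 Estimating the Rewards (Stage 3 of Phase $\ell$)

We next solve $W^\top a=c$ for a family of targets $c$. The method is classical iterative refinement, with fresh samples in every step.

**Solve$(\eta,\eta_0)$.** Measure $W^\top$ at level $\eta_0$, and let $G$ be the pseudoinverse of the best rank-$q$ approximation of the result. Start from $a^{(0)}=0$. For $j=1,\dots,T=\lceil\log_4(s/\eta_0)\rceil$, set
$$a^{(j)}=a^{(j-1)}+G\big(\hat c^{(j)}-\widehat W_j^\top a^{(j-1)}\big).$$
Here $\widehat W_j$ is a fresh measurement at level $\eta_0$, and $\hat c^{(j)}$ is a fresh estimate of $c$ with $\eta$-sub-Gaussian error. All targets share the same pulls. Return $\hat a=a^{(T)}$.

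To estimate $c_x$ for all arms at once, we express the arms through a short list. The following definition also covers the multi-task case.

**Definition.** A *left proxy sampler of width $p_1$* consists of a list $P$ of $\widetilde O(p_1)$ left arms and a randomized procedure. Each call returns vectors $\alpha_x$ with $\|\alpha_x\|\le72$, which define proxies $\tilde x=\sum_i\alpha_{x,i}P_i$. For each matrix $F$ fixed before the call, we require with high probability that
$$\max_x\|F\Theta^\top(\tilde x-x)\|\le\tfrac1{12}\max_x\|F\Theta^\top x\|.\tag{3}$$
A right sampler $(Q,\beta_z,\tilde z)$ of width $p_2$ is defined symmetrically.

For one task, volumetric spanners (Appendix A.1) give samplers of widths $d_1,d_2$ with $\tilde x=x$ and $\tilde z=z$.

A *left scan at level $\eta$* measures $R(P,J)$ at level $\eta/72$ and returns $\hat c_x=\widehat R(P,J)^\top\alpha_x$. This estimates $\tilde c_x=(\tilde x^\top\Theta z)_{z\in J}$ with $\eta$-sub-Gaussian error, at cost $\widetilde O(p_1r/\eta^2)$. A right scan estimates $\tilde h_z=(x^\top\Theta\tilde z)_{x\in I}$ in the same way.

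**Algorithm 1: Estimate$(\epsilon)$**, with $q=r$ and widths $p_1,p_2\ge r$.

1. Run Search$(t)$ for $t=1,\frac12,\frac14,\dots$ while $t\ge\epsilon\sqrt{r/(p_1p_2)}$, stopping at the first success. If all calls fail, draw right and left proxies, measure $R(P,Q)$ at level $\epsilon/L$, and return $\widehat R(x,z)=\alpha_x^\top\widehat R(P,Q)\beta_z$.
2. For the successful $t$, set
$$n=L^6\Big(\frac{(p_1+p_2)r}{\epsilon^2}+\frac{\sqrt{p_1p_2r}}{t\epsilon}\Big),\quad \eta_0=\frac r{\sqrt n},\quad \eta_1=\sqrt{\frac{p_1r}n},\quad \eta_2=\sqrt{\frac{p_2r}n}.$$
3. Repeat $L$ times: draw left proxies, scan at level $\eta_1$, and Refine the rows with these hints. Then do the same for the columns at level $\eta_2$.
4. Draw right and then left proxies once more. Run Solve$(\eta_1,\eta_0)$ on the targets $\tilde c_x$, using left scans, to get $\hat a_x$. Get $\hat h_z$ from a right scan at level $\eta_2$. Return $\widehat R(x,z)=\hat a_x^\top\hat h_z$.

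Single-task SKEL runs Estimate$(2^{-\ell})$ for $\ell=1,2,\dots$. It stops when one entry of $\widehat R$ exceeds all others by more than $2\epsilon$, and outputs that pair.

### 2.4 Sample Complexity Analysis of Single-Task SKEL

**Theorem 1.** *With probability at least $1-\delta$, SKEL returns the best pair after $\widetilde O(H(d_1,d_2;\sigma,\Delta))$ pulls.*

**Discussion 1.** For $d_1=d_2=d$ there are three regimes.

| Range of $\sigma$ | Sample complexity |
|---|---|
| $\sigma\ge\Delta/\sqrt r$ | $dr/\Delta^2$ |
| $\Delta\sqrt r/d\le\sigma\le\Delta/\sqrt r$ | $d\sqrt r/(\sigma\Delta)$ |
| $\sigma\le\Delta\sqrt r/d$ | $d^2/\Delta^2$ |

The example in the introduction has $\sigma=\Delta/d$ under uniform designs, so it lies in the last regime.

**Proof (Overview) of Theorem 1.** **Step 1 (Skeleton):** Search succeeds once $t\le\sigma$. It costs $\widetilde O(r/t^2)$, with no polynomial dependence on the dimensions (Lemma 1).

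**Step 2 (Short coefficients):** Refinement gives $\|a_x\|\le C(1+\eta_1/w)$ and $\|b_z\|\le C(1+\eta_2/w)$ (Lemma 2). We do not need $\eta_1,\eta_2\le w$, which is how a spectral burn-in is avoided.

**Step 3 (Error):** Solve leaves a residual that is small in each fixed direction (Lemma 3). The final error is $\widetilde O(\eta_1+\eta_2+\eta_1\eta_2/w)$. The linear terms give the first term of $H$, and the product gives the second. Appendix A.2 has the full proof.

## 3 Multi-task Representation Learning

We make two assumptions.

**Assumption 1 (Shared extractors).** $\Theta_m=B_1S_mB_2^\top$ with $\operatorname{rank}S_m\le r$. The numbers $r\le k_i\le d_i$ are known.

**Assumption 2 (Diversity).**
$$\gamma^2:=\min\Big\{\lambda_{k_1}\Big(\tfrac1M\sum_m\bar\Theta_m\bar\Theta_m^\top\Big),\ \lambda_{k_2}\Big(\tfrac1M\sum_m\bar\Theta_m^\top\bar\Theta_m\Big)\Big\}>0 .$$

This is a second-moment condition of the kind used by Du et al. (2023). Mukherjee et al. (2023) instead bound the smallest singular value of the mean parameter. When $k_1=k_2=k$, Jensen's inequality gives $\gamma\ge\sigma_k(\frac1M\sum_m\bar\Theta_m)$. Our condition also allows the mean to vanish. The learner knows neither $\gamma$ nor the $\sigma_m$.

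### 3.1 Finding Shared Skeletons (Before the First Phase)

The *left unfolding* is the matrix with rows $x$, columns $(m,z)$ and entries $R_m(x,z)$. Its rank is at most $k_1$. Under the distributions $\mu$ and $\mathrm{Unif}[M]\times\nu$, its nonzero squared singular values are the nonzero eigenvalues of $\frac1M\sum_m\bar\Theta_m\bar\Theta_m^\top$. The right unfolding is defined symmetrically.

We run Search$(g)$ on both unfoldings, with $q=k_1$ and $q=k_2$, for $g=1,\frac12,\dots$ until both calls succeed. These calls use $\epsilon=1/2$ in the definition of $L$. We then fix $g$ and keep the two skeletons.

### 3.2 Building Proxies for the Arms (Shared Stage of Phase $\ell$)

Call a task *active* if it has not yet stopped. We describe the left side; the right side is symmetric. Start from the stored skeleton $(P,K)$, and put
$$w_1=g\sqrt{k_1/(2L^3)},\qquad \tau_1=\min\{\epsilon,w_1\}/L.$$
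Using a volumetric spanner of $\mathcal X$, we can estimate all rows of the unfolding on the columns $K$ with $\eta$-sub-Gaussian error, at cost $\widetilde O(d_1k_1/\eta^2)$.

1. Refine the rows once, using such estimates with $\eta=w_1$ as hints.
2. Refine the columns once, over all $(m,z)$ with $m$ active. The hints are the estimates $(\widehat R_m(x,z))_{x\in P}$ from the previous phase, or zero in the first phase.
3. Whenever proxies are requested, run Solve$(\tau_1,\tau_1)$ on all rows of the unfolding. Its outputs are the vectors $\alpha_x$.

### 3.3 Solving the Tasks (Per-Task Stage of Phase $\ell$)

**Algorithm 2: Multi-task SKEL.** Find the shared skeletons. Then, for $\ell=1,2,\dots$, until no task is active:

1. Prepare both samplers as in Section 3.2.
2. Run Estimate$(2^{-\ell})$ with widths $k_1,k_2$ on all active tasks in lockstep, so that each draw of proxies serves every task. Tasks whose searches all fail use the final draws.
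3. Apply the single-task stopping rule to each active task.

### 3.4 Sample Complexity Analysis of Multi-task SKEL

**Theorem 2.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, SKEL returns the best pair of every task, and its total number of pulls is*
$$\widetilde O\Big(\sum_{m=1}^MH(k_1,k_2;\sigma_m,\Delta_m)+\frac{d_1k_1+d_2k_2}{\Delta^2}+\frac{d_1+d_2}{\gamma^2}\Big).$$

**Discussion 2.** Mukherjee et al. (2023) work with $M\gg d_1,d_2$. If $M\ge d_1+d_2$ and $\sigma_m\ge\Delta_m/\sqrt r$ for every $m$, our bound is at most
$$\widetilde O\Big(\frac{M(k_1+k_2)r}{\Delta^2}+\frac{d_1+d_2}{\gamma^2}\Big).$$
This establishes the leading term of (1) on arbitrary finite arm sets, without a score assumption and without $S_r$ as an input. Theorem 2 also charges each task according to its own gap and covers all smaller values of $\sigma_m$.

In both theorems the dependence on $\log(1/\delta)$ can be made linear. Run $O(\log(1/\delta))$ independent copies with error probability $0.1$ in round-robin order, and stop when more than half have returned the same answer.

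**Proof (Overview) of Theorem 2.** **Step 1 (Shared skeletons):** The initial search ends with $g>\gamma/2$.

**Step 2 (Proxies):** The proxies change every reward of an active task by at most $\epsilon/2$. They also satisfy the relative bound (3), which prevents a small $\sigma_m$ from amplifying their error (Lemma 5).

**Step 3 (Total samples):** Each phase needs only $2L+2$ draws of proxies, and the rest is the single-task analysis with widths $k_1,k_2$. Appendix A.3 has the full proof.

## 4 Lower Bounds

Let $\mathcal C(d_1,d_2)$ be the class of tasks with standard basis arms, uniform designs, standard Gaussian noise, rewards in $[-1,1]$, rank $r$, $\sigma_r(\bar\Theta)\ge\sigma$ and gap at least $\Delta$. An algorithm *solves a class with $n$ pulls* if, on every member, it stops within $n$ pulls and is correct with probability at least $0.9$. It may know $\sigma$ and $\Delta$.

**Theorem 3.** *There is an absolute $c>0$ such that the following hold for $0<\Delta\le c$ and $0<\sigma\le c/\sqrt r$.*

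*(a) If $d_1,d_2\ge4r$, solving $\mathcal C(d_1,d_2)$ requires at least $cH(d_1,d_2;\sigma,\Delta)/\log(d_1d_2)$ pulls.*

*(b) Let $k_1,k_2\ge4r$, $k=\max\{k_1,k_2\}$ and $M\ge4k$. Consider all collections of $M$ tasks from $\mathcal C(k_1,k_2)$, placed in the first coordinates of $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$, that have $\gamma^2\ge1/(512k)$. Solving this class requires at least $cMH(k_1,k_2;\sigma,\Delta)/\log(k_1k_2)$ pulls.*

**Discussion 3.** Bounded rewards force $\Delta\le2$ and $\sigma\le1/\sqrt r$, so the theorem covers their full ranges up to constants. Part (a) matches Theorem 1. Part (b) matches Theorem 2 when $M\ge d_1+d_2$, even though $B_1$ and $B_2$ are known in (b).

Rescaling the basis arms to be isotropic gives $S_r=\sigma_r(\bar\Theta)$. Hence, even in that normalization, the term $M\sqrt{k_1k_2r}/S_r$ in (1) needs an extra factor $1/\Delta$, until it reaches $Mk_1k_2/\Delta^2$.

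**Proof (Overview) of Theorem 3.** **Step 1 (First term):** We embed an unstructured bandit with order $(d_1+d_2)r$ arms.

**Step 2 (Second term):** We add small multiples of one random latent vector to one row and one column. Their product creates the best entry. Gaussian nuisance components mask the change unless the learner spreads its pulls over order $r$ directions, and this produces the factor $\sqrt r$.

**Step 3 (Many tasks):** At least half of the tasks are drawn independently from the hard prior, and the others supply diversity. Appendix A.4 has the full proof.

## 5 Conclusions and Future Directions

We determined the minimax cost of bilinear pure exploration up to logarithmic factors, for one task and for many diverse tasks. Three matters remain open. Search enumerates subsets and nets, so it takes time exponential in $\widetilde O(q)$, and we do not know an efficient algorithm with the same guarantee. We have not shown that $(d_1+d_2)/\gamma^2$ is necessary when diversity is so weak that this term dominates. Finally, we have not optimized the powers of $\log(|\mathcal X||\mathcal Z|)$, which matter for exponentially large arm sets.

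## A Appendix

### A.1 Probability Tools and Previous Results

A random vector $\xi$ is $\eta$-sub-Gaussian if $\mathbb E e^{\langle b,\xi\rangle}\le e^{\eta^2\|b\|^2/2}$ for all $b$.

"With high probability" (w.h.p.) means with failure probability at most $(\Xi L)^Ce^{-L/16}$, conditionally on a past in which nothing has failed. Each phase, and each round of the initial search, uses at most $(\Xi L)^C$ such events. For large $C_0$ its failure probability is therefore at most $1/\Xi\le\epsilon g\delta/2$. The sum over all phases and initial guesses is at most $\delta$. We also use freely that $L$ exceeds any required absolute constant.

**(T1) Sub-Gaussian bounds** (Vershynin, 2018, Chapters 2 and 4). Let $\xi$ be $\eta$-sub-Gaussian in dimension at most $N$. Then w.h.p. $|\langle b,\xi\rangle|\le\eta\sqrt L\|b\|$ for a fixed $b$, and $\|\xi\|\le\eta\sqrt{NL}$.

The unit sphere of $\mathbb R^j$ has a $1/4$-net of size at most $9^j$, and $\|E\|\le2\max|\omega^\top E\omega'|$ over such nets. Consequently, if $E$ has at most $N$ rows and columns and its entries are $\eta$-sub-Gaussian martingale differences, then w.h.p. $\|E\|\le C\eta\sqrt{N+L}\le\eta\sqrt{NL}$.

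**(T2) Median of means** (Lugosi and Mendelson, 2019). The median of $j$ independent averages, each of $n$ i.i.d. variables of variance at most $v$, is within $2\sqrt{v/n}$ of the mean with probability at least $1-e^{-j/8}$.

**(T3) Matrix Chernoff** (Tropp, 2012). Suppose independent positive semidefinite $q\times q$ matrices have norm at most $1/L$ and expected sum $\succeq\frac12\mathrm{Id}$. Then their sum is $\succeq\frac14\mathrm{Id}$ with probability at least $1-qe^{-L/16}$.

**(T4) Volumetric spanners** (Hazan and Karnin, 2016). Every finite $\mathcal X\subset\mathbb R^d$ has a list $P$ of at most $12d$ of its elements such that each $x\in\mathcal X$ equals $\sum_i\alpha_{x,i}P_i$ with $\|\alpha_x\|\le1$.

**(T5) Restricted isometry** (Baraniuk et al., 2008, Theorem 5.2, with the concentration bound of Dasgupta and Gupta, 2003). There are absolute $r_0,c_1>0$ with the following property. Let $r\ge r_0$, and let $\Pi$ project onto a uniformly random $\lfloor r/3\rfloor$-dimensional subspace of $\mathbb R^r$. With probability at least $0.9$, $\|\Pi y\|\ge\|y\|/4$ for all $y$ with at most $c_1r$ nonzero coordinates.

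### A.2 Single-Task Proofs

**Lemma 1 (Search).** *Search$(t)$ uses $O(qL^4/t^2)$ pulls. W.h.p. anything it returns is a $t$-skeleton with lists of length at most $6qL$, and it succeeds if $t\le\sigma_q(R;\mu,\nu)$.*

*Proof.* Condition on the $u_i$ and $v_j$. The variable $\Lambda^2\sqrt{ij}\,\omega_i\omega_j'y$ has mean $\omega^\top Y\omega'$. Since $\mathbb E[y^2\mid i,j]\le2$, its second moment is at most $2\Lambda^2\le2L^2$. There are at most $(9(B+1))^{12qL}\le e^{12qL^2}$ pairs of net points. By (T2), w.h.p. all estimates are accurate to $t/200$.

By (T1), any matrix $\widehat Y$ matching the estimates is then within $t/50$ of the corresponding submatrix of $Y$ in operator norm. A returned submatrix of $Y$ therefore has $\sigma_q\ge t/6$. To pass from it to $W$, we multiply each row and each column by at least $\sqrt{qL}$. Thus $\sigma_q(W)\ge qLt/6\ge s$.

Now let $t\le\sigma_q(R;\mu,\nu)$. On the supports of $\mu$ and $\nu$, write
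$$R(u,v)=\phi_u^\top\Sigma\psi_v,\qquad \mathbb E_\mu\phi\phi^\top=\mathbb E_\nu\psi\psi^\top=\mathrm{Id}_q,\qquad \Sigma\succeq t\,\mathrm{Id},$$
with $\Sigma$ diagonal. Then $t^2\|\phi_u\|^2\le\mathbb E_\nu R(u,v)^2\le1$. Define
$$n(u)=\lceil L(q+\|\phi_u\|^2)\rceil\in[qL,B/2],\qquad I^*=\{i:\ n(u_i)<i\le2n(u_i)\}.$$
The size of $I^*$ is a sum of independent indicators with mean $\mathbb E\,n(u)\le3qL$. So $|I^*|\le6qL$ except with probability $e^{-qL}$.

The matrices $\mathbf 1\{i\in I^*\}\phi_{u_i}\phi_{u_i}^\top/i$ are independent and have norm at most $1/L$. Their expected sum is
$$\mathbb E\Big[\phi_u\phi_u^\top\sum_{n(u)<i\le2n(u)}\frac1i\Big]\succeq\tfrac12\mathrm{Id}.$$
By (T3), their sum is w.h.p. $\succeq\frac14\mathrm{Id}$. Define $J^*$ in the same way. Then $\sigma_q(Y_{I^*J^*})\ge t/4$, so $\widehat Y=Y_{I^*J^*}$ passes the test. ∎

A returned skeleton has $qt\le\|W\|_F/\sqrt q\le6L\sqrt q$. Hence $w\le1$, and all measurement levels used below are at most 1.

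**Lemma 2 (Refine).** *Let $\Gamma=s^2\mathrm{Id}+W^\top W$. Suppose $\|\hat c_u-c_u\|_{\Gamma^{-1}}\le\xi$ for all $u\in\mathcal U$ at the start of the call, and the lists stay within length $N$. Then Refine uses $\widetilde O(q/t^2)$ pulls, and w.h.p. it ends with $\|a_u\|\le5+6\xi$ for all $u\in\mathcal U$.*

*Proof.* The cost is $O(N^2/w^2)$. By (T1), w.h.p. $\|\widehat W-W\|\le s/2$ throughout. Since $\|y\|_\Gamma=\|(sy,Wy)\|$, we have $\frac12\|y\|_\Gamma\le\|y\|_{\widehat\Gamma}\le\frac32\|y\|_\Gamma$. By duality,
$$\tfrac23\|y\|_{\Gamma^{-1}}\le\|y\|_{\widehat\Gamma^{-1}}\le2\|y\|_{\Gamma^{-1}}.$$
The bound on the hints persists, because $\Gamma$ only increases.

We use the determinant potential familiar from linear bandits (Abbasi-Yadkori et al., 2011). Appending $u$ multiplies $\det(\Gamma/s^2)$ by $1+\|c_u\|^2_{\Gamma^{-1}}$. As $W$ has rank $q$,
$$1\le\det(\Gamma/s^2)\le(1+N^2/s^2)^q<2^{qL}.$$
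So at some step the chosen row $u$ has $\|c_u\|_{\Gamma^{-1}}\le1$. At that step, every $u'\in\mathcal U$ satisfies
$$\|c_{u'}\|_{\Gamma^{-1}}\le\xi+\tfrac32\|\hat c_{u'}\|_{\widehat\Gamma^{-1}}\le\xi+\tfrac32\|\hat c_u\|_{\widehat\Gamma^{-1}}\le3+4\xi .$$
This remains true afterwards. Finally, $c_{u'}$ lies in the row space of $W$, on which $\Gamma\preceq2W^\top W$. Hence $\|a_{u'}\|\le\sqrt2(3+4\xi)$. ∎

**Lemma 3 (Solve).** *Let $\eta_0\le w/10$, and let $c=W^\top a$ with $\|a\|\le\rho$. For any $b$ fixed before the call, w.h.p.*
$$\|\hat a\|\le6(\rho+\eta/w),\qquad |b^\top(W^\top\hat a-c)|\le12\sqrt L\,(\eta+\eta_0\rho)\|b\|.$$

*Proof.* Put $A=W^\top$. By (T1), the first measurement is within $s/10$ of $A$. Its rank-$q$ approximation $\tilde A$ has $\sigma_q(\tilde A)\ge0.9s$, and $D=\tilde A-A$ has $\|D\|\le s/5$. Thus
$$\|G\|\le\frac{10}{9s},\qquad \|GD\|,\|DG\|\le\frac14,\qquad \|GA\|,\|AG\|\le\frac54 .$$

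On the $q$-dimensional space $V=\operatorname{range}G$ we have $GA=\mathrm{Id}-GD$. So $A$ maps $V$ bijectively onto $\operatorname{range}A$. Let $a^\circ\in V$ solve $Aa^\circ=c$. From $(\mathrm{Id}-GD)a^\circ=GAa$ we get $\|a^\circ\|\le2\rho$.

All iterates lie in $V$. The errors $e_j=a^{(j)}-a^\circ$ therefore satisfy
$$e_j=GDe_{j-1}+G\xi_j,\qquad \xi_j=(\hat c^{(j)}-c)-(\widehat W_j^\top-A)a^{(j-1)} .$$
Given the past, $\xi_j$ is $(\eta+\eta_0\|a^{(j-1)}\|)$-sub-Gaussian.

Let $\bar\rho=\rho+\eta/w$. We show by induction that $\|e_j\|\le4\bar\rho$, which gives $\|a^{(j)}\|\le6\bar\rho$. This holds for $j=0$. If it holds for $j-1$, then (T1) gives
$$\|G\xi_j\|\le\frac{10}{9w}(\eta+6\eta_0\bar\rho)\le2\bar\rho,$$
so $\|e_j\|\le3\bar\rho$. This proves the first claim. It also bounds the sub-Gaussian parameter of each $\xi_j$ by $6(\eta+\eta_0\rho)$.

Unrolling the recursion gives
$$A\hat a-c=AG\Big[(DG)^{T-1}De_0+\sum_{j=1}^T(DG)^{T-j}\xi_j\Big].$$
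The term with $e_0$ has norm at most $2\cdot4^{-T}s\rho\le2\eta_0\rho$. The matrices $G$ and $D$ are determined before any $\xi_j$. By (T1), the other terms contribute at most $\frac54\cdot\frac43\cdot6\sqrt L(\eta+\eta_0\rho)\|b\|$ to the inner product with $b$. Adding the two bounds proves the second claim. ∎

**Proposition 4.** *W.h.p., Estimate$(\epsilon)$ makes $\widetilde O(H(p_1,p_2;\sigma,\epsilon))$ pulls outside the proxy samplers. For the final proxies, it satisfies $|\widehat R(x,z)-\tilde x^\top\Theta\tilde z|\le\epsilon/2$ for all $x,z$.*

*Proof.* Put $t_0=\epsilon\sqrt{r/(p_1p_2)}$. By Lemma 1, every guess that is tried has $t\ge\max\{t_0,\sigma/2\}$. Therefore
$$\frac r{t^2}\le\frac{\sqrt{p_1p_2r}}{t\epsilon}\le\min\Big\{\frac{2\sqrt{p_1p_2r}}{\sigma\epsilon},\frac{p_1p_2}{\epsilon^2}\Big\}.\tag{4}$$
This bounds the cost of the searches.

If they all fail, then $\sigma<2t_0$, so $p_1p_2/\epsilon^2\le2H$. Measuring $R(P,Q)$ costs $\widetilde O(p_1p_2/\epsilon^2)$. By (T1), the error is at most $72^2\epsilon/\sqrt L\le\epsilon/2$.

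Suppose instead that a search succeeds. By (4), $L^6r/t^2\le n=\widetilde O(H)$. Every scan and every call of Refine or Solve costs $\widetilde O(n)$. The lists never exceed $6rL+rL^2\le N$ entries. The choice of $n$ gives
$$\eta_0\le\min\{\eta_1,w/10\},\qquad \max\{\eta_1,\ \eta_2,\ \eta_1\eta_2/w\}\le\epsilon/L^3.\tag{5}$$

Let $\rho_1=\max_x\|a_x\|$, and consider one round of row refinement. The vector $c_x$ is a linear function of $\Theta^\top x$, and $\|c_x\|_{\Gamma^{-1}}\le\|a_x\|$. So (3) gives $\|\tilde c_x-c_x\|_{\Gamma^{-1}}\le\rho_1/12$. By (T1), $\|\hat c_x-\tilde c_x\|_{\Gamma^{-1}}\le\eta_1/w$. Lemma 2 then bounds the new value of $\rho_1$ by
$$5+6\eta_1/w+\rho_1/2 .$$
Initially $\rho_1\le\sqrt N/s\le2^L$. After $L$ rounds, $\rho_1\le11+12\eta_1/w$. In the same way, $\rho_2=\max_z\|b_z\|\le11+12\eta_2/w$.

For the final proxies, (3) gives $\|(W^\top)^+\tilde c_x\|\le2\rho_1$ and $\|\tilde b_z\|\le2\rho_2$, where $\tilde b_z=W^+\tilde h_z$. Proxies are linear combinations of arms. So (2) shows that $\tilde c_x\in\operatorname{range}W^\top$, that $\tilde h_z=W\tilde b_z$, and that $\tilde x^\top\Theta\tilde z=\tilde c_x^\top\tilde b_z$. Hence
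$$\widehat R(x,z)-\tilde x^\top\Theta\tilde z=\hat a_x^\top(\hat h_z-\tilde h_z)+\tilde b_z^\top(W^\top\hat a_x-\tilde c_x).$$
By Lemma 3 and (T1), its absolute value is at most
$$C\sqrt L\Big[\eta_2\Big(1+\frac{\eta_1}w\Big)+\Big(\eta_1+\eta_0+\frac{\eta_0\eta_1}w\Big)\Big(1+\frac{\eta_2}w\Big)\Big].$$
By (5), this is at most $C'\sqrt L(\eta_1+\eta_2+\eta_1\eta_2/w)\le\epsilon/2$. ∎

**Proof of Theorem 1.** Apply Proposition 4 with the exact proxies from (T4). In every phase, $\widehat R$ is within $\epsilon$ of $R$ entrywise. The stopping rule can therefore only select the best pair, and it does so once $4\epsilon<\Delta$. All executed phases have $\epsilon\ge\Delta/8$. There are logarithmically many of them, and each costs $\widetilde O(H(d_1,d_2;\sigma,\Delta))$. ∎

### A.3 Multi-task Proofs

**Lemma 5 (Proxies).** *Suppose the previous estimates of all active tasks have entrywise error at most $2\epsilon$. Then w.h.p. Section 3.2 gives proxy samplers of widths $k_1,k_2$ for every task. Preparing them, and each draw, costs*
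$$\widetilde O\Big(\frac{d_1k_1+d_2k_2}{\epsilon^2}+\frac{d_1+d_2}{g^2}\Big).$$
*A right draw followed by a left draw satisfies w.h.p. $|\tilde x^\top\Theta_m\tilde z-x^\top\Theta_mz|\le\epsilon/2$ for all $x,z$ and all active $m$.*

*Proof.* We treat the left side, with $N,s,W,c_x$ referring to the unfolding. The cost is $\widetilde O(d_1k_1/\tau_1^2)$, which is of the stated order.

The row hints have Euclidean error at most $w_1\sqrt{NL}=s$. The column hints have Euclidean error at most $2\epsilon\sqrt N$. By Lemma 2,
$$\|a_x\|\le11,\qquad \|b_{(m,z)}\|\le5+12\epsilon/w_1\quad\text{for active }m.\tag{6}$$
Lemma 3 then gives $\|\alpha_x\|\le72$.

For the columns $(m_j,z_j)$ in $K$, put $y_j=\Theta_{m_j}z_j$. These vectors lie in $\mathcal L=\operatorname{range}B_1$, and $W=(x^\top y_j)_{x\in P,\,j}$ has rank $k_1$. So they span $\mathcal L$, and the map $y\mapsto(x^\top y)_{x\in P}$ is injective on $\mathcal L$. Consequently each $y\in\mathcal L$ can be written as
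$$y=\sum_jb(y)_j\,y_j,\qquad b(y)=W^+(x^\top y)_{x\in P}.$$
In particular $b(\Theta_mz)=b_{(m,z)}$. For $y\in\mathcal L$ fixed before the draw, Lemma 3 gives
$$|(\tilde x-x)^\top y|=|b(y)^\top(W^\top\alpha_x-c_x)|\le144\sqrt L\,\tau_1\|b(y)\|.\tag{7}$$

We now verify (3). Only $F^\top F$ matters, so we may assume $F$ has $d_2$ rows. Each row of $F\Theta_m^\top$ lies in $\mathcal L$. Apply (7) to these rows, use $\|W^+\|\le1/s$, and sum the squares:
$$\|F\Theta_m^\top(\tilde x-x)\|^2\le\frac{144^2L\tau_1^2}{s^2}\sum_{x'\in P}\|F\Theta_m^\top x'\|^2\le\Big(\frac{144\tau_1}{w_1}\Big)^2\max_{x'}\|F\Theta_m^\top x'\|^2 .$$
Since $\tau_1/w_1\le1/L$, this proves (3).

For the last claim, write
$$\tilde x^\top\Theta_m\tilde z-x^\top\Theta_mz=(\tilde x-x)^\top\Theta_m\tilde z+x^\top\Theta_m(\tilde z-z).$$
Apply the right-hand version of (3) to the linear map $b(\cdot)$. With (6), it gives $\|b(\Theta_m\tilde z)\|\le2(5+12\epsilon/w_1)$. The vector $\Theta_m\tilde z$ is fixed before the left draw. So (7) bounds the first term by
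$$C\sqrt L\,\tau_1(1+\epsilon/w_1)\le2C\epsilon/\sqrt L\le\epsilon/4.$$
The right-hand versions of (6) and (7) bound the second term by $\epsilon/4$ as well. ∎

**Proof of Theorem 2.** By Lemma 1, the initial search ends with $g>\gamma/2$ and costs $\widetilde O((k_1+k_2)/\gamma^2)$.

The hypothesis of Lemma 5 holds in phase 1, since the zero estimate has error at most $1=2\epsilon$. If it holds in some phase, then Lemma 5 and Proposition 4 give entrywise error at most $\epsilon$ for every active task. This is the hypothesis for the next phase.

As in Theorem 1, every output is therefore correct, and task $m$ is active only while $\epsilon\ge\Delta_m/8$. Its own pulls total $\widetilde O(H(k_1,k_2;\sigma_m,\Delta_m))$. Every phase has $\epsilon\ge\Delta/8$ and makes at most $2L+2$ draws of proxies. Lemma 5 bounds their total cost by the last two terms of the theorem. ∎

### A.4 Lower Bound Proofs

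Let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$. Let $f_1,\dots,f_r$ be the orthonormal discrete cosine basis, whose coordinates are at most $\sqrt{2/r}$ in absolute value.

**Lemma 6.** *There is an orthogonal decomposition $\mathbb R^r=U_0\oplus U_1\oplus U_2$ with $\dim U_0\ge r/3$ and the following property. For all $y\in\mathbb R^r$, all $\kappa>0$, and all counts $N_l\ge0$ with sum at most $n'$,*
$$\min_{\pi\in U_1}\Big\{\sum_lN_l\langle y+\pi,e_l\rangle^2+\frac{\|\pi\|^2}{\kappa^2}\Big\}\le C\Big(\frac{n'}r+\frac1{\kappa^2}\Big)\|y\|^2 .$$
*The same holds with $U_2$ and $(f_l)$ in place of $U_1$ and $(e_l)$.*

*Proof.* For $r<r_0$, take $U_0=\mathbb R^r$ and $\pi=0$. Otherwise take a uniformly random decomposition with $\dim U_1=\dim U_2=\lfloor r/3\rfloor$. With positive probability, (T5) holds for $U_1$ in the basis $(e_l)$ and for $U_2$ in the basis $(f_l)$. Fix such a decomposition.

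Let $S$ index the $\lfloor c_1r\rfloor$ largest counts. All other counts are at most $n'/(c_1r)$. By (T5), the adjoint of the restriction map $U_1\to\mathbb R^S$ has least singular value at least $1/4$. So some $\pi\in U_1$ equals $-y$ on $S$ and has $\|\pi\|\le4\|y\|$. For this $\pi$, the expression is at most $(25n'/(c_1r)+16/\kappa^2)\|y\|^2$. The argument for $U_2$ is identical. ∎

**Lemma 7.** *Under the conditions of Theorem 3(a), there is a prior on $\mathcal C(d_1,d_2)$ under which every algorithm making at most $n=cH(d_1,d_2;\sigma,\Delta)/\log(d_1d_2)$ pulls is correct with probability at most $0.6$.*

*Proof.* Assume $d_1\ge d_2$, and put $D_i=\lfloor d_i/(2r)\rfloor\ge d_i/(4r)$. Write $H=H_1+H_2$ for the two summands of $H$. We give one prior for each.

**The first term.** Let $\Theta_{ij}=\langle u_i,v_j\rangle$, with the following vectors.

- The first $r$ columns have vectors $e_1,\dots,e_r$. The others cycle through $e_1/2,\dots,e_r/2$.
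- For each $l$, there are $D_1$ rows with vector $\sqrt r f_l/4$. The remaining rows, at least $d_1/2$ of them, are *free* and have vector $\frac12\mathbf 1$.

Choose a free row $i$ and an index $l\le r$ uniformly, and add $\Delta e_l$ to $u_i$. Entry $(i,l)$ becomes $\frac12+\Delta$, and all others are at most $\frac12$ in absolute value. Also
$$\sum_iu_iu_i^\top\succeq\frac{d_1}{64}\mathrm{Id},\qquad \sum_jv_jv_j^\top\succeq\frac{d_2}{8r}\mathrm{Id}.$$
So $\sigma_r(\bar\Theta)^2\ge1/(512r)$, and the instance lies in the class. We note for later that each of its rows and columns has mean square at least $1/128$.

There are $A\ge rd_1/2\ge2$ alternatives. They change disjoint sets of entries, each by at most $\Delta$. Compare each with the unchanged matrix, using the chain rule and Pinsker's inequality. The average success probability is at most $1/A+\sqrt{n\Delta^2/(4A)}$, which is at most $0.6$ when $n\le cH_1$.

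**The second term.** We choose large absolute constants $C_1,C_2,C_3$ in this order, and then a small $c$. The first prior suffices unless $H_2\ge C_3H_1\log(d_1d_2)$. So assume this inequality, which implies
$$\sigma\sqrt{r\,d_1/d_2}\le\frac{\Delta}{C_3\log(d_1d_2)}.\tag{8}$$
We show that $n\le cH_2$ pulls are too few. Put
$$s=4r\sigma,\quad \kappa^2=\frac{\Delta^2}{C_2\log(d_1d_2)},\quad \alpha^2=C_1\sigma\Delta\sqrt{\frac{d_1}{d_2}},\quad \beta^2=C_1\sigma\Delta\sqrt{\frac{d_2}{d_1}} .$$
By (8),
$$\frac{\beta^2}{\kappa^2}\le\frac{\alpha^2}{\kappa^2}\le\frac{C_1C_2}{C_3\sqrt r}.\tag{9}$$

*Construction.* Let $\Theta_{ij}=\langle u_i,v_j\rangle/s$. For each $l$, there are $D_1$ anchor rows with vector $sf_l$ and $D_2$ anchor columns with vector $se_l$. The other rows and columns are free, and they make up at least half of each side. They receive independent Gaussian *masks*
$$u_i\sim\mathcal N(0,\kappa^2\Pi_{U_1}),\qquad v_j\sim\mathcal N(0,\kappa^2\Pi_{U_2}),$$
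where $\Pi_U$ is the orthogonal projection onto $U$. Call this model $\mathbb P_0$. All its free–free entries are zero.

For a free pair $(i,j)$, the model $\mathbb P_{ij}$ also draws $\zeta\sim\mathcal N(0,\Pi_{U_0})$, adds $\alpha\zeta$ to $u_i$, and adds $\beta\zeta$ to $v_j$. Its only nonzero free–free entry is
$$\Theta_{ij}=\frac{C_1\Delta\|\zeta\|^2}{4r}.$$

Under $\mathbb P_{ij}$, with probability at least $0.99$, the instance lies in the class and has best pair $(i,j)$:

- The anchors give $\sigma_r(\Theta)\ge s\sqrt{D_1D_2}\ge\sigma\sqrt{d_1d_2}$.
- Anchor–anchor entries have absolute value at most $s\sqrt{2/r}\le\Delta$, by (8).
- Anchor–free entries are centered Gaussians of variance at most $2\kappa^2$. For large $C_2$, all lie in $[-\Delta,\Delta]$ with probability at least $0.995$.
- The variable $\|\zeta\|^2$ is chi-squared with between $r/3$ and $r$ degrees of freedom. For large $C_1$ and $\Delta\le c$, we have $2\Delta\le\Theta_{ij}\le1$ with probability at least $0.995$.

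*Stopping.* For a given $(i,j)$, halt the algorithm just before it exceeds any of these limits:

- $n_1=200n/d_1$ pulls in row $i$;
- $n_2=200n/d_2$ pulls in column $j$;
- $n_3=400n/(d_1d_2)$ pulls of entry $(i,j)$.

Let $E_{ij}$ be the event that it is halted or outputs $(i,j)$. There are at least four free pairs. By Markov's inequality, the average of $\mathbb P_0(E_{ij})$ over free pairs is at most $0.03+0.25$. All divergences below refer to the halted transcript.

Let $\mathbb P'_{ij}$ be $\mathbb P_{ij}$ with the mean of entry $(i,j)$ reset to zero. Conditioning on the latent vectors gives
$$\mathrm{KL}(\mathbb P'_{ij}\,\|\,\mathbb P_{ij})\le\tfrac12n_3\,\mathbb E\,\Theta_{ij}^2\le CC_1^2c\le0.005 .$$

*Comparing $\mathbb P_0$ with $\mathbb P'_{ij}$.* We adapt the Gaussian mixture argument from signal detection (Ingster and Suslina, 2003) to adaptive sampling. Under $\mathbb P'_{ij}$, all means are affine in the masks and in $\zeta$. Fix $\zeta$ and integrate out the masks. Given the past and the current pull, the $t$-th reward has law
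$$\mathcal N\big(m_t+\varsigma_t\langle\varphi_t,\zeta\rangle,\ \varsigma_t^2\big),$$
where $m_t$, $\varsigma_t$ and $\varphi_t\in U_0$ are predictable and do not depend on $\zeta$.

The likelihood ratio of $\zeta$ against $\mathbb P_0$ is therefore $\exp(\langle S,\zeta\rangle-\frac12\zeta^\top\mathcal I\zeta)$, where
$$S=\sum_t\varphi_t\frac{y_t-m_t}{\varsigma_t},\qquad \mathcal I=\sum_t\varphi_t\varphi_t^\top .$$
Under $\mathbb P_0$, the sum $S$ is a martingale with $\mathbb E_0\|S\|^2=\mathbb E_0\operatorname{tr}\mathcal I$.

We can also compute $\mathcal I$ by integrating the masks out of the full likelihood. Let $N_l$ count the pulls of row $i$ against anchor columns of type $l$, and define $N'_l$ likewise for column $j$. Completing the square gives
$$\zeta^\top\mathcal I\zeta=\min_{\pi\in U_1}\Big\{\sum_lN_l\langle\alpha\zeta+\pi,e_l\rangle^2+\frac{\|\pi\|^2}{\kappa^2}\Big\}+\min_{\pi\in U_2}\Big\{\sum_lN'_l\langle\beta\zeta+\pi,f_l\rangle^2+\frac{\|\pi\|^2}{\kappa^2}\Big\}.$$
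Since $n\le cH_2$, we have $\alpha^2n_1/r=\beta^2n_2/r\le200C_1c/\sqrt r$. Combine this with (9) and Lemma 6. For large $C_3$ and small $c$, every transcript satisfies $\|\mathcal I\|\le b:=0.1/\sqrt r$.

Integrating over $\zeta$ now gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P'_{ij})=\tfrac12\mathbb E_0\big[\log\det(\mathrm{Id}+\mathcal I)-S^\top(\mathrm{Id}+\mathcal I)^{-1}S\big]\le\frac{b}{2(1+b)}\mathbb E_0\operatorname{tr}\mathcal I\le\frac{rb^2}2=0.005 .$$

Two applications of Pinsker's inequality give $\mathbb P_{ij}(E_{ij})\le\mathbb P_0(E_{ij})+0.1$. So for a uniformly random free pair, the algorithm outputs $(i,j)$ with probability at most $0.38$. Finally, condition the prior on the event of probability at least $0.99$ described above. The success probability is then below $0.4$. ∎

**Proof of Theorem 3.** Part (a) follows from Lemma 7.

For part (b), we first supply diversity. Fix one instance $\Theta^0\in\mathcal C(k_1,k_2)$ from the first construction in Lemma 7. Let $h\in[k,2k)$ be a power of two. For each row of an $h\times h$ Hadamard matrix, let $E_1$ and $E_2$ be the diagonal matrices formed from its first $k_1$ and first $k_2$ entries. Form $\pm E_1\Theta^0E_2$, with the sign that keeps the distinguished entry positive. These $h$ tasks lie in $\mathcal C(k_1,k_2)$.

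The Hadamard columns are orthogonal, so averaging $\bar\Theta\bar\Theta^\top$ over these tasks removes all off-diagonal entries. By the mean-square bound noted in Lemma 7, the average is $\succeq\mathrm{Id}_{k_1}/(128k_1)$. The same argument applies to $\bar\Theta^\top\bar\Theta$. Use $\lfloor M/(2h)\rfloor$ copies of each of these tasks. This fixes between $M/4$ and $M/2$ tasks and ensures $\gamma^2\ge1/(512k)$, whatever the other tasks are.

Draw the other tasks independently from the prior of Lemma 7. Suppose an algorithm solves the class with $n$ pulls, and truncate it at $n$ pulls. One of the random tasks receives at most $2n/M$ pulls in expectation. Simulate all other tasks, and give up if this task would receive more than $20n/M$ pulls. By Markov's inequality, the resulting single-task algorithm succeeds with probability at least $0.8$ under the prior. Lemma 7 forces
$$\frac{20n}M>\frac{cH(k_1,k_2;\sigma,\Delta)}{\log(k_1k_2)},$$
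which proves (b) after adjusting $c$. ∎
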